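\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\C}[1]{\mathcal{#1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{\bf A short proof of the smallest sphere formula\\
for the best affine underestimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the main theorem in the graph partitioning paper
of Hager, Phan, and Zhang. The theorem states that a compact, convex set has
a unique smallest enclosing sphere, that this sphere determines a best affine
underestimate of $-\|\m{x}\|^2$ on the set, and that the optimal error is the
squared radius. A lower bound for the error is read off from one line segment.
When this bound is applied to the average of two underestimates, every
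assertion of the theorem follows at once. The proof uses no derivatives,
optimality conditions, separating hyperplanes, or duality.
\end{abstract}

\section{Introduction}

Given a concave function on a compact, convex set, the affine underestimation
problem asks for an affine function that lies below it, with the largest gap
between the two as small as possible. The problem arises in branch and bound
methods, where the gap measures what is lost when a nonconvex objective is
relaxed to a convex one. For the function $-\|\m{x}\|^2$, the answer is
determined by the smallest sphere that encloses the set.

Earlier treatments fall into two groups, those that estimate the gap directly
and those that rely on duality. In the first group, Hager and Phan \cite{HP}
solve the problem for an ellipsoid. Hager, Phan, and Zhang
\cite[Thm.~3.1]{HPZ} solve it for every compact, convex set, and base the
lower bounds of their graph partitioning algorithm on the result. In the
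second group, Rivlin and Shapiro \cite[Problem~4]{RS} find a best uniform
affine approximation to $\|\m{x}\|^2$ by means of a general characterization
of best approximations; see the account by Goldsztejn
\cite[Sect.~3.1.3]{Gold}. Their problem is equivalent to the one considered
here, after a change of sign and a shift by a constant. Lim and McCann
\cite{LM} study the dual problem of maximizing the variance of a probability
measure on the set. Uniqueness of the smallest sphere is classical; see
Blumenthal and Wahlin \cite{BW}.

This paper proves the full statement of \cite[Thm.~3.1]{HPZ} in two short
steps. Let $r$ be the smallest radius. The first step shows that the gap of
every underestimate reaches $r^2$ somewhere in the set. Following
\cite{HP,HPZ}, we look at a point where the gap is largest, but we need only
one segment issuing from that point. The second step is the main
simplification. The average of the gaps belonging to two smallest spheres can
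reach $r^2$ only at a point that is the center of both. Hence the first step
already implies that the sphere is unique, that its center lies in the set,
and that its underestimate is optimal.

Section~\ref{main} contains the proof, together with the weighted version
needed for graph partitioning. Section~\ref{compare} compares the argument
with the earlier ones and records the sources of its ingredients.

\medskip
{\bf Notation.} The norm $\|\cdot\|$ is Euclidean, and
$\C{C} \subset \mathbb{R}^n$ is nonempty, compact, and convex. The sphere with
center $\m{c}$ and radius $r$ is said to contain $\C{C}$ if
$\|\m{x}-\m{c}\| \le r$ for all $\m{x} \in \C{C}$.

\section{Best affine underestimates}
\label{main}

\subsection{Underestimate for the squared norm}

The {\it gap} of an affine function $\ell:\mathbb{R}^n \to \mathbb{R}$ is
\[
g_\ell(\m{x}) = -\|\m{x}\|^2 - \ell(\m{x}).
\]
Let $\C{S}$ be the set of affine underestimates, that is, the affine $\ell$
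with $g_\ell \ge 0$ on $\C{C}$. The problem to be solved is
\begin{equation}\label{P}
\min_{\ell \in \C{S}} \;\; \max_{\m{x} \in \C{C}} \;\; g_\ell(\m{x}).
\end{equation}
Expanding the squares shows that every gap $g = g_\ell$ satisfies
\begin{equation}\label{chord}
g\big((1-t)\m{z} + t\m{x}\big)
= (1-t)\,g(\m{z}) + t\,g(\m{x}) + t(1-t)\|\m{x}-\m{z}\|^2 .
\end{equation}
A smallest sphere containing $\C{C}$ exists, since
$\max_{\m{x}\in\C{C}} \|\m{x}-\m{y}\|$ is continuous in $\m{y}$ and tends to
infinity with $\|\m{y}\|$.

\begin{theorem}[Hager, Phan, and Zhang]
\label{thm}
Suppose that a smallest sphere containing $\C{C}$ has center $\m{c}$ and
radius $r$. Then there is no other smallest sphere, the function
\[
\ell^*(\m{x}) = -2\m{c}\tr\m{x} + \|\m{c}\|^2 - r^2
\]
solves $(\ref{P})$, and the optimal value in $(\ref{P})$ is $r^2$.
\end{theorem}

\begin{proof}
We first show that the gap $g$ of any member of $\C{S}$ satisfies
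\begin{equation}\label{reach}
g(\m{z}) \ge r^2 \quad \mbox{for some } \m{z} \in \C{C}.
\end{equation}
Let $\m{z}$ maximize $g$ over $\C{C}$, and let $\m{x}$ be a point of $\C{C}$
farthest from $\m{z}$. Then $g(\m{x}) \ge 0$, and $\|\m{x}-\m{z}\| \ge r$ by
the minimality of $r$. For $0<t<1$, the convexity of $\C{C}$ and
(\ref{chord}) give
\begin{equation}\label{step}
g(\m{z}) \;\ge\; g\big((1-t)\m{z} + t\m{x}\big)
\;\ge\; (1-t)\,g(\m{z}) + t(1-t)\,r^2 .
\end{equation}
Thus $g(\m{z}) \ge (1-t)r^2$, and letting $t \to 0$ proves (\ref{reach}).

Now let $\m{c}'$ be the center of any smallest sphere, possibly $\m{c}$
itself, and take
\begin{equation}\label{avg}
g(\m{x}) = r^2 - \tfrac12\|\m{x}-\m{c}\|^2 - \tfrac12\|\m{x}-\m{c}'\|^2 .
\end{equation}
This function is nonnegative on $\C{C}$ and its quadratic part is
$-\|\m{x}\|^2$, so it is the gap of a member of $\C{S}$. For this $g$,
(\ref{reach}) says that $\m{c} = \m{z} = \m{c}'$ for some $\m{z} \in \C{C}$.
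Hence the sphere is unique, and $g(\m{x}) = r^2 - \|\m{x}-\m{c}\|^2$, which is
the gap of $\ell^*$. Its maximum over $\C{C}$ is $r^2$, and by (\ref{reach})
no member of $\C{S}$ does better.
\end{proof}

\subsection{Underestimate for a weighted squared norm}

The semidefinite programming bound in \cite{HPZ} requires an underestimate of
$-\sum_i \lambda_i x_i^2$, where $\lambda_i \ge 0$. The same argument covers
this case, and vanishing weights need no separate treatment. When $\m{B}$ is
diagonal with positive diagonal entries, the next statement is
\cite[Cor.~3.2]{HPZ}.

\begin{corollary}
\label{cor}
Let $\m{B} \in \mathbb{R}^{m \times n}$, and suppose that the smallest sphere
containing $\{\m{Bx} : \m{x} \in \C{C}\}$ has center $\m{c}$ and radius $r$.
Then
\[
\ell^*(\m{x}) = -2\m{c}\tr\m{Bx} + \|\m{c}\|^2 - r^2
\]
is a best affine underestimate of $-\|\m{Bx}\|^2$ on $\C{C}$, and its largest
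gap is $r^2$.
\end{corollary}

\begin{proof}
The gap $g(\m{x}) = -\|\m{Bx}\|^2 - \ell(\m{x})$ of an affine underestimate
$\ell$ satisfies (\ref{chord}) with $\|\m{Bx}-\m{Bz}\|$ in place of
$\|\m{x}-\m{z}\|$. Let $\m{z}$ maximize $g$ over $\C{C}$, and let $\m{x}$
maximize $\|\m{Bx}-\m{Bz}\|$ over $\C{C}$. This distance is at least $r$, so
(\ref{step}) holds and $g(\m{z}) \ge r^2$. On the other hand, the gap of
$\ell^*$ is $r^2 - \|\m{Bx}-\m{c}\|^2$, which lies between $0$ and $r^2$ on
$\C{C}$.
\end{proof}

\begin{remark}
Let $\C{C} = [0,1]^n$, and let $\m{B}$ be diagonal with entries
$\sqrt{\lambda_i}$. The image of $\C{C}$ is a box, whose main diagonal is a
diameter of its smallest sphere. Thus $c_i = \sqrt{\lambda_i}/2$ and
$r = \|\m{c}\|$. Corollary~\ref{cor} returns the underestimate
$-\sum_i \lambda_i x_i$ of \cite{HPZ}, with largest gap
$\frac14\sum_i \lambda_i$.
\end{remark}

\section{Comparison with earlier proofs}
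\label{compare}

\subsection{The direct proof}

The proof in the arXiv version of \cite{HPZ} has five parts:
\begin{itemize}
\item[(a)] a compactness argument showing that (\ref{P}) has a minimizer;
\item[(b)] the lower bound $r^2$, from a Taylor expansion and the first-order
optimality conditions at a maximizer of the gap;
\item[(c)] the evaluation of the gap of $\ell^*$;
\item[(d)] a separating hyperplane argument showing that $\m{c} \in \C{C}$;
\item[(e)] uniqueness, by enclosing the intersection of two spheres in a
smaller sphere.
\end{itemize}
Part (a) is unnecessary because the lower bound holds for every underestimate.
Part (b) is replaced by (\ref{step}), a derivative-free form of the same idea.
Parts (c), (d), and (e) are replaced by the single substitution of (\ref{avg})
into (\ref{reach}). One could also shorten the proof in \cite{HPZ} by deleting
(a) and (d), since only an upper bound for the gap of $\ell^*$ is needed. What
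remains would still require the optimality conditions and a separate geometric
argument for uniqueness. The proof above requires neither.

Besides the choice of $\m{z}$, which comes from \cite{HP,HPZ}, two familiar
ideas are used. A step toward a farthest point, as in (\ref{step}), is the
basic move in the enclosing ball algorithm of B\u{a}doiu and Clarkson
\cite{BC}. Averaging the inequalities that define two balls is a standard way
to prove uniqueness, used for example by Welzl \cite{Welzl}. In that argument,
one computes the ball defined by the average and checks that it is smaller.
Here no new ball is computed, because the average is itself a gap, to which
(\ref{reach}) applies. We do not know of an earlier proof that proceeds in
this way.

\subsection{The dual proof}

A dual proof can be based on the classical fact that the center is a convex
combination $\m{c} = \sum_i w_i\m{x}_i$ of contact points, that is, points
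$\m{x}_i \in \C{C}$ with $\|\m{x}_i - \m{c}\| = r$. Once this is known, every
$\ell \in \C{S}$ satisfies
\[
g_\ell(\m{c}) = \sum_i w_i\, g_\ell(\m{x}_i)
+ \sum_i w_i \|\m{x}_i-\m{c}\|^2 \ge r^2 .
\]
The work then lies in producing the weights. The usual method separates
$\m{c}$ from the convex hull of the contact points, moves the center, and
verifies that the radius decreases. Giliberti, Hajiaghayi, and Monemizadeh
\cite[Lem.~2.1]{GHM} give a recent account for finite sets. For an infinite
set, a compactness argument is also needed to control the points that nearly
touch the sphere. Lim and McCann \cite{LM} obtain the weights, in the form of
a measure, from a minimax theorem. The proof of Theorem~\ref{thm} uses only
the two-point identity (\ref{chord}), and it needs no information about the
contact points.

\section{Conclusions}

The theorem of Hager, Phan, and Zhang reduces to one fact: the gap of any
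affine underestimate of $-\|\m{x}\|^2$ reaches $r^2$ on $\C{C}$. This fact
follows from the expansion of a square along a segment. Applied to the
averaged gap (\ref{avg}), it gives the uniqueness of the smallest sphere, the
optimal underestimate, and the optimal value together. The only theorem
assumed is that a continuous function attains its extreme values on a compact
set.

\end{document}
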